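# Approximating a Sequence of Observations by a Homogeneous Chain: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rosenberg, Solan and Vieille showed that the frequencies and one-step transitions of any long sequence over a finite set $S$ are approximated by a piecewise Markov chain with $|S|$ pieces. They extended this, for typical sequences and with hidden chains, to transitions constrained to polyhedra that contain an irreducible transition function. We give short, self-contained proofs of both theorems, under the same hypotheses, and show that one piece suffices in each. The first proof mixes the empirical transitions with the empirical frequencies. The second adds a constant to all transition counts.

## 1 Introduction

A player in a stochastic game with partial monitoring sees the successive states, but not the laws from which an opponent had them drawn. The player would like to account for the observed states by a simple strategy of the opponent. This led Rosenberg, Solan and Vieille [6, 7] to the following question. Given a sequence $\sigma=(s_0,\dots,s_N)$ in a finite set $S$, can one find a simple process such that

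(i) its one-step transitions are, at most stages, close to the empirical transitions of $\sigma$;

(ii) with high probability, its frequencies over $N$ stages are close to those of $\sigma$, in relative terms, at all states that are not too rare?

The Markov chain that follows the empirical transitions exactly may mix too slowly for (ii). A small change removes this obstacle.

**Example 1.1** *Let $\sigma$ consist of $m$ zeros, then $m$ ones, then a zero, as in [6, Example 1.1]. The empirical chain switches state with probability $1/m$. It never moves with probability about $e^{-2}$, so (ii) fails. The chain that switches with probability $m^{-1/2}$ has almost the same transitions, and its frequencies converge in probability to $(1/2,1/2)$ as $m\to\infty$.*

It is asserted in [6, Example 1.1] and [7, Remark 1] that no homogeneous chain works for this sequence. Since the theorems of those papers measure (i) by absolute distance, that assertion is incorrect. The theorems themselves are not affected.

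There are two such theorems. The basic one [6, Theorem 2.2] achieves (i) and (ii) by a piecewise Markov chain, that is, a chain that is homogeneous on each of $|S|$ time intervals. The general one [6, Theorem 3.4] requires the transitions out of each state $s$ to lie in a polyhedron $V_s$. It assumes that the polyhedra contain an irreducible transition function $b$ and that $\sigma$ is typical, and it produces a hidden piecewise Markov chain.

The proofs in [6] partition $S$ according to time scales, estimate exit times from the atoms, and treat the atoms one after another. The general case also uses the perturbation theory of Solan and Vieille [8]. We know of no proofs besides those of [6] and its journal version [7].

We prove both theorems with a single piece, and with no partition of $S$. In Section 2 the chain follows the empirical transitions, and with a small probability it restarts from the empirical frequencies. In Section 3 we add the same number $a$, a suitable power of $N$, to every transition count. This outweighs the rare transitions, about which typicality says nothing, and makes the relevant hitting times $O(N/a)$. It costs only $O(a)$ exceptional stages on average. The invariant measure is then estimated from one fact: a sequence crosses any cut equally often in the two directions, up to one crossing.

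The ingredients have precedents. Restarting is the device of PageRank [1], and adding a constant to counts is Laplace's smoothing. Using $b$ to steer toward a hidden target is an idea of [6]. Lemma 2.2 is a variant of [6, Theorem 2.4], which we prove by the standard method of the Poisson equation [4, Chapter 17]. Our estimate of the invariant measure is related to the relative perturbation bound of O'Cinneide [5]; see [8, 9] for perturbations that may change the support. The inequality behind the estimate is known in graph algorithms as cut balance [2]. Section 3.2 uses a classical exponential supermartingale [3]. We use no result of these works without proof.

## 2 The Basic Problem

Fix a finite set $S$ with $d$ elements. The norm $\|\cdot\|$ is the $\ell^1$ norm, so our bounds also hold for the maximum norm.

### 2.1 Presentation

Let $\sigma=(s_0,\dots,s_N)$ be a sequence in $S$, with $N\ge1$. Its counts, frequencies and empirical transitions are

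$$N_{st}=|\{n<N:(s_n,s_{n+1})=(s,t)\}|,\quad N_s=\sum_tN_{st},\quad \nu_s=\frac{N_s}{N},\quad q(t|s)=\frac{N_{st}}{N_s}.$$

When $N_s=0$, the distribution $q(\cdot|s)$ is arbitrary. For an $S$-valued process $(\mathbf s_n)$, put $F_s=\frac1N|\{n<N:\mathbf s_n=s\}|$, and let $\mathbf q_n$ be the conditional law of $\mathbf s_{n+1}$ given $\mathbf s_0,\dots,\mathbf s_n$.

**Theorem 2.1** *Let $\varepsilon\in(0,1)$ and $\theta=\varepsilon/3$. For every $\sigma$, the homogeneous Markov chain with transition function*

$$p(t|s)=(1-\theta)\,q(t|s)+\theta\,\nu_t$$

*and any initial law satisfies:*

**B1** *If $N_s\geq1$, then $\mathbf P(|F_s-\nu_s|\ge\varepsilon\nu_s)\le 162/(\varepsilon^3N_s)$.*

**B2** *$\|\mathbf q_n-q(\cdot|\mathbf s_n)\|<\varepsilon$ a.s., for every $n$.*

In particular, let $\rho,\zeta>0$ with $\rho+\zeta<1$, and let $N^{1-\rho-\zeta}\ge162/\varepsilon^3$. Then the probability in **B1** is at most $N^{-\zeta}$ whenever $\nu_s\ge N^{-\rho}$. This contains [6, Theorem 2.2], which assumes $\rho<1/(2(4d+1))$ and $\zeta<2\rho$, and allows $d$ pieces and $d$ exceptions to **B2**.

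### 2.2 On Markov chains

Let $(\mathbf z_n)$ be a homogeneous Markov chain on a finite set, and let $\pi$ be an invariant probability. Write $T_x=\min\{n\ge0:\mathbf z_n=x\}$. The *drift* of a function $h$ is $\mathcal Ah(z)=\mathbf E_z[h(\mathbf z_1)]-h(z)$. Every drift has mean zero under $\pi$.

**Lemma 2.2** *Let $x$ be a state with $\mathbf E_z[T_x]\le H<\infty$ for all $z$, and let $L=|\{n<N:\mathbf z_n=x\}|$. For every initial law and every $\gamma\in(0,1]$,*

$$\mathbf E[L]\le(N+H)\pi(x)\qquad\text{and}\qquad\mathbf P\big(|L-N\pi(x)|\ge\gamma N\pi(x)\big)\le\frac{6H}{\gamma^2N}.$$

**Proof.** The function $h(z)=\mathbf E_z[T_x]$ takes values in $[0,H]$ and has drift $-1$ outside $x$. Since its drift has $\pi$-mean zero, $\pi(x)>0$ and $\mathcal Ah=1_x/\pi(x)-1$.

Put $X_n=\mathcal Ah(\mathbf z_n)$ and $R_n=X_n+\dots+X_{N-1}$, so that $R_0=L/\pi(x)-N$. By telescoping,

$$\big|\mathbf E[R_n\mid\mathbf z_n]\big|=\big|\mathbf E[h(\mathbf z_N)\mid\mathbf z_n]-h(\mathbf z_n)\big|\le H.\tag{1}$$

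The case $n=0$ gives the first claim. Next, $R_0^2=\sum_{n<N}(2X_nR_n-X_n^2)$, and $|X_n|\le X_n+2$ because $X_n\ge-1$. Hence, by (1),

$$\mathbf E[R_0^2]\le2H\sum_{n<N}\mathbf E|X_n|\le2H(H+2N).$$

If $H\le N$, the second claim follows from Markov's inequality for $R_0^2$. If $H>N$, it is trivial. ∎

### 2.3 Proof of Theorem 2.1

We have $\|p(\cdot|s)-q(\cdot|s)\|\le2\theta<\varepsilon$ for every $s$, which is **B2**.

Let $\pi$ be an invariant probability for $p$, so that $\pi=(1-\theta)\pi q+\theta\nu$. Counting arrivals and departures along $\sigma$ gives $\nu q-\nu=(1_{s_N}-1_{s_0})/N$. As a stochastic matrix does not increase the $\ell^1$ norm of a row vector,

$$\|\pi-\nu\|=(1-\theta)\|\pi q-\nu\|\le(1-\theta)\|\pi-\nu\|+2/N.$$

Thus $|\pi(s)-\nu_s|\le\frac12\|\pi-\nu\|\le1/(\theta N)$.

The bound in **B1** equals $6/(\theta^3N_s)$, so we may assume $N_s\ge\theta^{-2}$. Then $|\pi(s)-\nu_s|\le\theta\nu_s$. Every step leads to $s$ with probability at least $\theta\nu_s$, so Lemma 2.2 applies with $H=1/(\theta\nu_s)$ and $\gamma=\theta$. Outside an event of probability at most $6/(\theta^3N_s)$,

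$$|F_s-\nu_s|\le\theta\pi(s)+\theta\nu_s\le\theta(2+\theta)\nu_s<\varepsilon\nu_s.$$

This is **B1**. ∎

## 3 The General Problem

### 3.1 Presentation

For each $s\in S$, let $V_s$ be a nonempty convex set of probability distributions on $S$, for instance a polyhedron. For a transition function $v$, write $v\in V$ if $v(\cdot|s)\in V_s$ for all $s$. A *$V$-process* is a process with $\mathbf q_n\in V_{\mathbf s_n}$ a.s. for all $n$. The next two notions are those of [6].

**Definition 3.1** *The sequence $\sigma$ is $(N,\delta,\varepsilon)$-typical if some $v\in V$ satisfies*

$$|N_sv(t|s)-N_{st}|<\varepsilon N_{st}\quad\text{whenever}\quad\max\{N_{st},\,N_sv(t|s)\}\ge N^\delta.$$

In [6] the first inequality is written $|1-v(t|s)/q(t|s)|<\varepsilon$.

**Definition 3.2** *A hidden $V$-Markov chain is the first coordinate of a homogeneous Markov chain on $S\times K$, with $K$ finite, whose transition out of each state $(s,k)$ has its $S$-marginal in $V_s$.*

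By convexity, such a process is a $V$-process.

**Theorem 3.3** *Suppose that $b\in V$ is irreducible, and let $B=\max_{s,t}\mathbf E_{s,b}[T_t]$ be its largest mean hitting time. Let $\psi,\eta\in(0,1)$, and let $\delta,\rho,\zeta>0$ satisfy*

$$\max\{\delta,\zeta\}<\min\{\psi,\,1-\rho-\zeta\}.\tag{2}$$

*There are $\varepsilon>0$ and $N_*$ with the following property. For every $N\ge N_*$ and every $(N,\delta,\varepsilon)$-typical sequence, there is a hidden $V$-Markov chain, with $K=S$ and any prescribed initial state in $S$, such that:*

**G1** *If $\nu_s\ge N^{-\rho}$, then $\mathbf P(|F_s-\nu_s|\ge\eta\nu_s)\le N^{-\zeta}$.*

**G2** *The expected number of stages $n<N$ with $\|\mathbf q_n-q(\cdot|\mathbf s_n)\|>\eta$ is at most $N^\psi B$.*

Any common value $\delta=\rho=\zeta\in(0,\min\{\psi,1/3\})$ satisfies (2). So Theorem 3.3 contains [6, Theorem 3.4], which asserts **G1** and **G2** for some positive exponents and allows $d$ pieces.

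### 3.2 Typical sequences

A $V$-process produces a typical sequence with high probability [6, Theorem 3.5]. The proof of Theorem 3.3 does not use this fact. We include it, with an exponential bound, because it shows that the hypothesis of typicality is usually met.

**Theorem 3.4** *Let $\delta>0$ and $\varepsilon\in(0,1]$. Under any $V$-process, $(\mathbf s_0,\dots,\mathbf s_N)$ fails to be $(N,\delta,\varepsilon)$-typical with probability at most $2d^2\exp(-\varepsilon^2N^\delta/16)$.*

**Proof.** Let $v(\cdot|s)$ be the average of $\mathbf q_n$ over the stages $n<N$ with $\mathbf s_n=s$, or any element of $V_s$ if there is no such stage. By convexity, $v\in V$.

Fix $s,t$, and compute $X=N_{st}$ and $Y=N_sv(t|s)$ along the realized sequence. Then $X$ is a sum of indicators, and $Y$ is the sum of their conditional means given the past. For $|\beta|\le1$, an indicator $I$ with mean $y$ satisfies $\mathbf E[e^{\beta I}]=1+(e^\beta-1)y\le e^{(\beta+\beta^2)y}$. Successive conditioning gives

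$$\mathbf E\big[\exp(\beta(X-Y)-\beta^2Y)\big]\le1.$$

If the pair $(s,t)$ violates Definition 3.1, then $M=\max\{X,Y\}\ge N^\delta$ and $|X-Y|\ge\varepsilon X$. So $M\le X+|X-Y|\le2|X-Y|/\varepsilon$. For one of the two values $\beta=\pm\varepsilon/4$, the exponent above is then at least

$$\varepsilon^2M/8-\varepsilon^2M/16\ge\varepsilon^2N^\delta/16.$$

Apply Markov's inequality, and sum over the two signs and the $d^2$ pairs. ∎

### 3.3 Approximation of typical sequences

We now prove Theorem 3.3. The case $d=1$ is trivial, so assume $d\ge2$. Then $B\ge1$.

**Step 0: Parameters**

Choose $\varepsilon\in(0,1)$ so small that

$$(d+1)\varepsilon\le\frac\eta2\qquad\text{and}\qquad\kappa:=\lambda^{d-1}\le1+\frac\eta5,\quad\text{where }\lambda=\frac{(1+\varepsilon)^2}{1-\varepsilon}.$$

Choose $\alpha$ strictly between the two sides of (2), and put $a=N^\alpha$. We take $N$ large, and in particular $\varepsilon a\ge N^\delta\ge1$. All $O(\cdot)$ and $o(\cdot)$ estimates depend only on $d$, $B$, $\eta$ and the exponents, and not on $\sigma$.

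**Step 1: The smoothed counts**

Let $v\in V$ be given by Definition 3.1, and put

$$f(s,t)=N_{st}+a,\qquad w(s,t)=N_sv(t|s)+a,\qquad W_s=\sum_tw(s,t)=N_s+da.$$

For *every* pair $s,t$,

$$|w(s,t)-f(s,t)|=|N_sv(t|s)-N_{st}|\le\varepsilon f(s,t).\tag{3}$$

Indeed, either typicality applies to the pair, or both $N_sv(t|s)$ and $N_{st}$ lie below $N^\delta\le\varepsilon a$.

Let $C$ be a nonempty proper subset of $S$, with complement $\overline C$. Write $f(C,\overline C)=\sum_{s\in C,\,t\notin C}f(s,t)$, and similarly for $w$. Entries into $C$ and exits from $C$ alternate along $\sigma$, and the added constants contribute equally in both directions. Since $f(C,\overline C)\ge a\ge1/\varepsilon$, it follows that

$$f(\overline C,C)\le f(C,\overline C)+1\le(1+\varepsilon)f(C,\overline C).$$

By (3),

$$w(\overline C,C)\le\lambda\,w(C,\overline C).\tag{4}$$

**Step 2: The approximating process**

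Define a Markov chain $\mathbf z_n=(\mathbf s_n,\mathbf t_n)$ on $S\times S$. We call its second coordinate the *target*. Put $\theta_s=da/W_s$. The chain moves to $(s',t')$ as follows.

- From a diagonal state $(s,s)$, draw $s'$ from $v(\cdot|s)$. Independently, with probability $1-\theta_s$ set $t'=s'$, and with probability $\theta_s$ draw $t'$ uniformly from $S$.
- From $(s,t)$ with $s\ne t$, draw $s'$ from $b(\cdot|s)$ and keep $t'=t$.

The chain starts on the diagonal, with $\mathbf s_0$ the prescribed state. Clearly $(\mathbf s_n)$ is a hidden $V$-Markov chain. The target can change only in a step out of a diagonal state, and

$$\mathbf P_{(s,s)}(\mathbf t_1=t)=\frac{w(s,t)}{W_s}\ge r:=\frac a{N+da}.\tag{5}$$

Fix an invariant probability $\pi$ of this chain. Let $\pi_s=\pi(s,s)$, and let $\pi_{\rm off}$ be the mass off the diagonal. Among the stages $n<N$, let $L_s$ be the number spent at $(s,s)$, and $D$ the number spent off the diagonal.

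From $(s,t)$, the chain first meets the diagonal at $(t,t)$, after a mean time at most $B$. So, given the past, a passage from one diagonal visit to the next has mean length at most $B+1$. By (5), it ends at any given diagonal state with probability at least $r$. That state is therefore reached from anywhere in mean time at most

$$H=B+(B+1)\sum_{k\ge0}(1-r)^k=O(N/a).$$

Lemma 2.2 gives

$$\mathbf E[L_s]=O(N\pi_s),\qquad\mathbf P\Big(|L_s-N\pi_s|\ge\frac\eta4N\pi_s\Big)=O(1/a).\tag{6}$$

The function $g(s,t)=\mathbf E_{s,b}[T_t]$ takes values in $[0,B]$ and vanishes on the diagonal. Its drift is $-1$ off the diagonal and at most $B\theta_s$ at $(s,s)$. This drift has $\pi$-mean zero, and its expected sum over the stages $n<N$ is $\mathbf E[g(\mathbf z_N)]\ge0$. Hence

$$\pi_{\rm off}\le B\sum_s\theta_s\pi_s,\qquad\mathbf E[D]\le B\sum_s\theta_s\mathbf E[L_s].\tag{7}$$

**Step 3: The invariant measure**

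Put $u_s=\pi_s/W_s$, and label the states $1,\dots,d$ so that $u_1\ge\dots\ge u_d$. Let $C=\{1,\dots,k\}$ with $k<d$. Under $\pi$, the target leaves $C$ and enters $C$ with equal probability. By (5),

$$u_k\,w(C,\overline C)\le\sum_{s\in C,\,t\notin C}u_sw(s,t)=\sum_{s\notin C,\,t\in C}u_sw(s,t)\le u_{k+1}\,w(\overline C,C).$$

By (4), $u_k\le\lambda u_{k+1}$. Therefore $u_1\le\kappa u_d$.

The total mass is $1=\sum_su_sW_s+\pi_{\rm off}$, and $\theta_s\pi_s=da\,u_s$. So (7) gives

$$Nu_d\le1\le\big(N+(B+1)d^2a\big)u_1.$$

Since $a=o(N)$ and $u_1\le\kappa u_d$, we conclude that

$$\frac{1-o(1)}\kappa\le\frac{N\pi_s}{W_s}\le\kappa\qquad\text{for every }s.\tag{8}$$

Together with (6), (7) and $\theta_sW_s=da$, this yields

$$\mathbf E[L_s]=O(W_s),\qquad\mathbf E[D]=O(a).\tag{9}$$

**Step 4: Conclusion**

We first prove **G1**. Let $N_s\ge N^{1-\rho}$. Then $W_s=(1+o(1))N_s$, so (8) gives $|N\pi_s-N_s|\le\eta N_s/4$ for large $N$. In particular $N\pi_s\le2N_s$. By (6), (9) and Markov's inequality, the two bounds

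$$|L_s-N\pi_s|<\eta N_s/2\qquad\text{and}\qquad D<\eta N_s/4$$

hold outside an event of probability $O(N^{-\alpha}+N^{\alpha+\rho-1})$. This is $o(N^{-\zeta})$ by the choice of $\alpha$. Since $L_s\le NF_s\le L_s+D$, these bounds imply $|NF_s-N_s|<\eta N_s$. This proves **G1**.

We turn to **G2**. Let $E_n$ be the event that $\mathbf z_n$ is off the diagonal, or equals $(s,s)$ for some $s$ with $N_s<a$. For such $s$ we have $W_s=O(a)$, so (9) gives $\sum_{n<N}\mathbf P(E_n)=O(a)$.

Let $\mathbf y_n$ be the conditional law of $\mathbf s_{n+1}$ given $\mathbf z_0,\dots,\mathbf z_n$. Outside $E_n$, we have $\mathbf y_n=v(\cdot|s)$ with $s=\mathbf s_n$ and $N_s\ge a$. Summing (3) over $t$ then gives

$$\|\mathbf y_n-q(\cdot|\mathbf s_n)\|\le\varepsilon(1+da/N_s)\le\eta/2.$$

On $E_n$ this norm is at most $2$. As $\mathbf q_n=\mathbf E[\mathbf y_n\mid\mathbf s_0,\dots,\mathbf s_n]$,

$$\|\mathbf q_n-q(\cdot|\mathbf s_n)\|\le\eta/2+2\,\mathbf P(E_n\mid\mathbf s_0,\dots,\mathbf s_n).$$

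By Markov's inequality, the left side exceeds $\eta$ with probability at most $4\mathbf P(E_n)/\eta$. The expectation in **G2** is therefore $O(a)=o(N^\psi)$, which is at most $N^\psi B$ for large $N$. ∎

**Remark 3.5** *The last step also proves **G2** with $\mathbf y_n$ in place of $\mathbf q_n$. So the theorem holds whether one conditions on the observed history or on the full history of the hidden chain.*
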